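# Regularization methods for random semidefinite programs: the limits of sparse factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization method of Malick, Povh, Rendl and Wiegele for semidefinite programming (SDP) relies on a Cholesky factorization of $\mathcal{AA}^*$. We study this step for a model of their random test problems: $m$ constraints on distinct random principal submatrices of fixed order, with $m$ proportional to $n^2$. The nonzero entries are independent, with a symmetric, atomless law bounded away from zero and infinity. We find two explicit thresholds for the density of constraints. Below the first, the factorization takes linear expected time. Between the two, with high probability, sparse elimination that ignores numerical cancellation needs order $m^3$ operations and $m^2$ storage, for every ordering and every linear reformulation of the constraints. Yet the condition number of $\mathcal{AA}^*$ is polylogarithmic with high probability at every density below the second threshold, so conjugate gradients solve the same systems in nearly linear time. Above the second threshold, $\mathcal{AA}^*$ is singular with high probability.

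**Key words:** semidefinite programming, regularization methods, sparse Cholesky factorization, sparse random matrices, smallest singular value

## 1 Introduction

### 1.1 Motivations

Consider the semidefinite program

$$\min\ \langle C,X\rangle\quad\text{subject to}\quad \mathcal AX=b,\ X\succeq0,$$

where $X$ has order $n$ and $(\mathcal AX)_i=\langle A_i,X\rangle$ for $i=1,\dots,m$. The regularization algorithm [MPRW09, Algorithm 5.1] is designed for large $m$. One iteration consists of a spectral decomposition of order $n$ and the solution of

$$\mathcal{AA}^*y=\text{rhs}. \tag{1}$$

Since the matrix in (1) never changes, it is reordered and factored in advance.

The experiments of [MPRW09, Section 5.2] use matrices $A_i$ supported on random submatrices of order $p=3$ or $4$, and there the factorization limits the problem size. For $n=1000$ and $p=3$, it takes 1 second with 100,000 constraints and 420 seconds with 150,000. Denser problems are handled by a second generator, which supplies the factor with the data. We ask whether a better ordering or a better description of the constraints would remove this limit, and whether (1) is hard at all.

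Quadratic fill for random sparse graphs goes back to [LRT79]. It holds as soon as the Erdős–Rényi graph has a giant component, by the width bounds of [LLO12]. These results concern one given matrix. An SDP solver is free to combine constraints and to add variables, which may change the graph completely.

Conjugate gradients are a familiar alternative for systems like (1), see for instance [OCPB16], but a guarantee requires a bound on the smallest singular value of $\mathcal A$. For random matrices with a bounded number of entries per row, the *rank* is well understood [BLS11], [AL15], [LP16], [CEG+23]. The bounds on the *smallest singular value* of sparse rectangular matrices closest to ours require a biregular pattern [BDH22] or degrees of at least logarithmic order [DZ24]. Neither holds here: the number of constraints that involve a given entry of $X$ is asymptotically Poisson.

This paper makes two contributions. We prove a lower bound for sparse elimination that holds for all reformulations at once and starts at the exact density where the problem stops being easy. We also prove that $\mathcal A$ has polylogarithmic condition number at every density below its rank threshold. To our knowledge, no such bound was known at bounded average degree with Poisson column degrees.

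The next subsection states the results. Section 2 studies a recursion on a random tree, and Section 3 transfers it to the constraint matrix. Section 4 completes the bound on the condition number. Section 5 proves the lower bound.

### 1.2 Random constraints and main results

**The model.** Fix $p\ge3$, and set $d=\binom p2$ and $N=\binom n2$. Fix a symmetric law $\mu$ without atoms, supported on $\{a:1\le a^2\le K\}$. Choose $m$ distinct $p$-subsets of $\{1,\dots,n\}$ uniformly at random, where $m/N\to c>0$. Above its diagonal, the symmetric matrix $A_i$ has independent entries of law $\mu$ at the $d$ pairs of the $i$th subset, and zeros elsewhere. Its diagonal is zero. The description in [MPRW09] leaves some of these details open; Remark 1.3 discusses our choices.

Let $A=(a_{ij})$ be the $m\times N$ matrix whose rows list these entries, so that $\mathcal{AA}^*=2AA^\top$. Let $G$ be its bipartite graph of rows and columns. "With high probability" (whp) means with probability tending to one as $n\to\infty$. Constants may depend on $p$, $\mu$ and $c$.

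**The thresholds.** For $\xi>0$ put

$$\psi(\xi)=\frac{\xi(1-e^{-\xi})}{1-e^{-\xi}-\xi e^{-\xi}},\qquad h(\xi)=\frac{\xi}{d(1-e^{-\xi})^{d-1}}.$$

The function $\psi$ is the mean of a Poisson($\xi$) variable conditioned to be at least 2, and it increases strictly from $2$ to $\infty$. Define $\xi_*$ by $\psi(\xi_*)=d$, and set

$$c_0=\frac1{d(d-1)},\qquad c_*=h(\xi_*).$$

Both constants are known from other questions. A giant component appears at $c_0$ [CKP18], and $c_*$ governs the orientability of random hypergraphs [Lel12] and the top homology of random complexes [LP16]. For $p=3$ they equal $1/6$ and about $0.918$; for $p=4$, they equal $1/30$ and about $0.997$. Every instance of [MPRW09, Table 1] has $m/N$ between the two.

**Theorem 1.1** (Conditioning)**.** *If $c<c_*$, there is a constant $C_0$ such that whp all eigenvalues of $AA^\top$ lie in $[(\log n)^{-C_0},(\log n)^{C_0}]$. If $c>c_*$, then $AA^\top$ is singular whp.*

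**Sparse elimination.** A *formulation* of $A$ is a matrix $B=[B_1\ B_2]$, of any size, such that

$$\ker A=\{x:\ B_1x+B_2w=0\text{ for some }w\}.$$

This covers changes of basis among the constraints, auxiliary variables, and parametrizations of the null space.

We use the usual symbolic model of elimination, which ignores numerical cancellation. Two rows are adjacent in the graph of $BB^\top$ when their supports meet. Eliminating a vertex with $s$ remaining neighbours makes these neighbours a clique, stores $s$ entries, and costs order $s^2$ operations.

**Theorem 1.2** (Cost of elimination)**.**

*(i) If $c<c_0$, factoring $AA^\top$ takes $O(m)$ operations in expectation, whatever the ordering.*

*(ii) If $c_0<c<c_*$, there is $\gamma>0$ such that the following holds whp. For every formulation $B$ of $A$ and every ordering, symbolic elimination on $BB^\top$, or on $\begin{pmatrix}I&B^\top\\B&0\end{pmatrix}$, stores at least $\gamma m^2$ entries and takes at least $\gamma m^3$ operations.*

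Between the thresholds, the factorization thus costs order $n^6$, like a dense one. The triangular solves then cost order $n^4$ per iteration, which exceeds the $O(n^3)$ of the spectral decomposition. By Theorem 1.1, conjugate gradients solve (1) to relative error $\varepsilon$ in $n^2(\log n)^{O(1)}\log(2/\varepsilon)$ arithmetic operations, with $O(n^2)$ storage.

**Remark 1.3** (On the model)**.** Theorem 1.1 needs some restriction on small entries: with Gaussian entries the shortest row already has polynomially small norm. Repeated supports can likewise produce nearly parallel rows.

Diagonal entries are harmless between the thresholds. They replace $A$ by $[A\ E]$, where the sparse matrix $E$ has $n$ columns. The preconditioner $I+EE^\top$ restores a polylogarithmic condition number, and it is applied through a factorization of order $n$. The lower bound also persists, since deleting these $n$ columns from a formulation of $[A\ E]$ gives a formulation of $A$.

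## 2 The limiting tree

Let $\mathcal T_\lambda$ be the following random tree. Its root is a column. Each column has a Poisson($\lambda$) number of children, which are rows, and each row has $d-1$ children, which are columns. A *generation* consists of two levels. The edge from a vertex $v$ to its parent carries an independent weight $a_v$ of law $\mu$.

At any fixed radius, the neighbourhoods of two random columns of $G$ converge in law to independent copies of $\mathcal T_{dc}$. Indeed, the number of rows through a pair is asymptotically Poisson($dc$), and each such row brings $p-2$ new indices whp. Around a random row one sees $d$ independent copies.

### 2.1 The second threshold

**Lemma 2.1** (Monotonicity)**.** *The function $h$ is strictly increasing on $[\xi_*,\infty)$.*

*Proof.* Put $f=(e^\xi-1)/\xi$. The derivative of $h$ has the sign of $f-(d-1)$. Since $f>e^{\xi/2}$, we have $\psi(\xi)=(e^\xi-1)/(f-1)<f+1$. For $\xi\ge\xi_*$ this gives $f>d-1$. □

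The second assertion of Theorem 1.1 follows from the standard peeling argument, as in [AL15].

**Proposition 2.2** (Loss of rank)**.** *If $c>c_*$, the rows of $A$ are dependent whp.*

*Proof.* In successive rounds, remove every row that has a column met by no other remaining row.

Put $\lambda=dc$. Call a row of $\mathcal T_\lambda$ *solid* if it is the top of an infinite subtree in which every row keeps all its children and every column keeps one child. The probability $q$ of this event is the largest solution of $q=(1-e^{-\lambda q})^{d-1}$. Hence $\xi=\lambda q$ is the largest solution of $h(\xi)=c$, and $\xi>\xi_*$.

In the limit, a typical row survives all rounds with probability $(1-e^{-\xi})^d$. A typical column meets a surviving row with probability $1-e^{-\xi}-\xi e^{-\xi}$. The ratio of surviving rows to the columns they meet is therefore $\psi(\xi)/d>1$. A fixed number of rounds depends only on neighbourhoods of fixed radius. So after sufficiently many rounds in $G$, whp the remaining rows outnumber their columns. □

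For $c<c_*$ we use the following recursion, with a parameter $\theta>1$:

$$L_j=1+\sum_{i\text{ child of }j}a_i^2R_i,\qquad R_i=\theta\Big(\sum_{j\text{ child of }i}a_j^2/L_j\Big)^{-1}. \tag{2}$$

We always take the smallest solution in $[0,\infty]$, which is the increasing limit of the iterates started at $R=0$. We call $L_j$ the *load* of $j$. Note that

$$R_i\le\theta L_j\quad\text{for every child $j$ of $i$}. \tag{3}$$

For $\theta=1$, (2) is the Schur complement recursion used in [BLS11] and [LP16], and the double counting below is in the spirit of those papers and of [Lel12]. The margin $\theta>1$ is what allows the passage to the finite graph.

**Proposition 2.3** (Finite loads)**.** *If $\lambda<dc_*$, there is $\theta>1$ for which the solution of (2) is almost surely finite.*

*Proof.* By Lemma 2.1 and continuity, we can choose $\theta>1$ so that $\psi(\xi)\ge d/\theta$ implies $dh(\xi)>\lambda$.

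Let $q=\mathbb P(R=\infty)$, $\xi=\lambda q$ and $r=\mathbb P(L=\infty)$. Then (2) gives $r=1-e^{-\xi}$ and $q=r^{d-1}$. Suppose that $q>0$, so that $\lambda=dh(\xi)$.

Add $\eta>0$ to the second sum in (2), and write $R^\eta,L^\eta$ for the smallest solution. It is finite. It increases to $R,L$ as $\eta\downarrow0$, by an exchange of monotone limits.

Take a row with its descendants, a column with its descendants, and a weight $a$, all independent. Set $g=a^2R^\eta/L^\eta$, and let $\mathcal E$ be the event that both $R$ and $L$ are infinite.

First attach the column to the row as its $d$th child. Then

$$\frac g{\theta+g}=\frac{a_d^2/L_d^\eta}{\eta+\sum_{k=1}^da_k^2/L_k^\eta},$$

and $\mathcal E$ says that all $d$ loads $L_k$ are infinite. By symmetry, $\mathbb E[1_{\mathcal E}\,g/(\theta+g)]\le r^d/d$.

Next attach the row to the column. We have $g/(1+g)=a^2R^\eta/(L^\eta+a^2R^\eta)$. The size-biasing identity for the Poisson law gives

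$$\lambda\,\mathbb E\Big[1_{\mathcal E}\frac g{1+g}\Big]=\mathbb E\Big[1_{\{|I|\ge2\}}\frac{\sum_{i\in I}a_i^2R_i^\eta}{1+\sum_ia_i^2R_i^\eta}\Big],$$

where $i$ ranges over the children of the root and $I=\{i:R_i=\infty\}$. As $\eta\downarrow0$, the right-hand side tends to $\mathbb P(|I|\ge2)$.

Since $g/(1+g)\le\theta g/(\theta+g)$, we obtain

$$1-e^{-\xi}-\xi e^{-\xi}\le\theta\lambda r^d/d=\theta\xi r/d.$$

Thus $\psi(\xi)\ge d/\theta$, which contradicts $\lambda=dh(\xi)$. □

### 2.2 Bounds on the loads

Until the end of Section 4, we assume $c<c_*$. We fix $\lambda$ with $\max(1,dc)<\lambda<dc_*$, and $\theta$ as in Proposition 2.3.

**Lemma 2.4** (Tail)**.** *There is $\alpha>0$ such that $\mathbb P(L>t)\le\exp(-t^\alpha)$ for all large $t$.*

*Proof.* Put $\rho=3K\theta$, and choose $\beta\in(0,1/2]$ with $\rho^\beta\le3/2$. Choose $t_0\ge1$ with $\mathbb P(R>t_0)\le e^{-6e\lambda}$, and write $u(t)=(t/t_0)^\beta$. We claim that

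$$\mathbb P(R>t)\le e^{1-u(t)}\quad\text{for all }t>0. \tag{4}$$

Define $t_1\ge t_0$ by $u(t_1)=4e\lambda$. The claim is trivial for $t\le t_0$, and it holds for $t\le\rho t_1$ by the choice of $t_0$.

Assume that it holds up to some $t\ge t_1$. If $L>3Kt$, the values $R_i$ of the children sum to more than $2t$. Hence, for some $k$, at least $k$ of them exceed $t/k^2$. Since $k\,u(t/k^2)\ge u(t)$,

$$\mathbb P(L>3Kt)\le\sum_{k\ge1}\frac{\lambda^k}{k!}\,\mathbb P(R>t/k^2)^k\le e^{e\lambda-u(t)}. \tag{5}$$

A row has at least two children, so (3) yields

$$\mathbb P(R>\rho t)\le e^{2e\lambda-2u(t)}\le e^{-3u(t)/2}\le e^{-u(\rho t)}.$$

This proves (4) by induction, and (5) gives the lemma. □

To break the cycles of $G$ we shall delete a few columns, so we need bounds that survive such deletions. A *$b$-pruning* of $\mathcal T_\lambda$ is a rooted subtree obtained by removing any number of rows and at most $b$ columns, each with its descendants, in such a way that every remaining row keeps a child. Its loads are defined by (2).

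**Lemma 2.5** (Prunings)**.** *Fix an integer $b$ and constants $\tau,C_1>0$, and let $\ell=\lfloor\tau\log n\rfloor$. There are constants $C_2$ and $M>1$ such that, with probability $1-O(n^{-C_1})$, every $b$-pruning has the following properties.*

*(a) The load of the root is at most $\Lambda_0=(\log n)^{C_2}$.*

*(b) On every path $j_0,i_0,j_1,\dots,i_{\ell-1},j_\ell$ from the root, at least $\ell/3$ of the columns $j_1,\dots,j_{\ell-1}$ have load at most $M$.*

*Proof.* On the full tree define $L^{[0]}=L$ and

$$L_j^{[k]}=1+K\theta\sum_{j'\text{ grandchild of }j}L_{j'}^{[k-1]}.$$

Then $L_j^{[k]}$ bounds the load of $j$ in every $k$-pruning of its subtree. For $k=0$ this follows from monotonicity. For $k\ge1$, each remaining row has either lost a child or kept at least two. In both cases it has a child whose subtree is a $(k-1)$-pruning, and (3) applies.

Moreover, $\mathbb P(L^{[k]}>1+K\theta t^2)$ is at most the probability of having more than $t$ grandchildren, plus $(d-1)\lambda\,\mathbb P(L^{[k-1]}>t)$. So Lemma 2.4 holds for $L^{[b]}$ with a smaller exponent, and (a) follows.

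For a path as in (b) and $0\le s<\ell$, put $Y_s=1+K\theta\sum L^{[b]}_{j'}$, where the sum is over the grandchildren $j'\ne j_{s+1}$ of $j_s$ in the full tree. By (3), $Y_s$ bounds the load of $j_s$ unless $i_s$ has lost a child. This exception occurs at most $b$ times.

The $Y_s$ depend on disjoint parts of the tree. When we count paths by size-biasing, they become independent copies of a finite variable $Y$. The expected number of paths on which at least $\ell/2$ of them exceed $M$ is therefore at most

$$\big(2(d-1)\lambda\big)^\ell\,\mathbb P(Y>M)^{\ell/2}.$$

This is $O(n^{-C_1})$ for $M$ large. Finally, $\ell/2-b-1\ge\ell/3$ for large $n$. □

## 3 Conditioning: from the tree to the graph

In this section and the next, each $p$-set is a row independently, with probability $1-\exp(-\lambda/\binom{n-2}{p-2})$. Since $\lambda>dc$, there are at least $m$ rows except with exponentially small probability. Keeping $m$ of them at random gives the original model. By interlacing, it suffices to bound the eigenvalues of the larger matrix, which we still call $AA^\top$.

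We explore $G$ breadth first from a column. At each column we examine, one at a time, the $p$-sets that contain it and have not yet been examined. The number of rows found there is dominated by a Poisson($\lambda$) variable, so the search tree embeds, with its weights, in $\mathcal T_\lambda$. The *ball of $k$ generations* consists of the rows within distance $2k-1$ and all their columns.

### 3.1 Removing short cycles

The *cycle rank* of a graph is the dimension of its cycle space. Put $k_0=2d$.

**Lemma 3.1** (Few cycles)**.** *There is $\tau>0$ such that, for $\ell=\lfloor\tau\log n\rfloor$, whp all degrees in $G$ are at most $\log n$ and every ball of $5\ell$ generations has cycle rank at most $k_0$.*

*Proof.* The degree bound follows from the Poisson tail. By Minkowski's inequality, the 40th moment of the size of $5\ell$ generations of $\mathcal T_\lambda$ is $e^{O(\ell)}$. For small $\tau$, a given ball thus has more than $n^{1/10}$ vertices with probability $O(n^{-3})$.

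Call an examined $p$-set *irregular* if it contains a previously seen index besides the two of the current column. While the search has at most $n^{1/10}$ vertices, it examines $O(n^{p-3+1/5})$ irregular sets. Each is present with probability $O(n^{2-p})$, so three or more are present with probability $O(n^{-12/5})$. We take a union bound over the $N$ columns. Only irregular rows close cycles, and each adds at most $d-1$ to the cycle rank. □

Write $\sigma(P)=\min_{\|y\|=1}\|P^\top y\|$. Block substitution shows that

$$P=\begin{pmatrix}P_0&0\\ *&P_1\end{pmatrix}\quad\Longrightarrow\quad\frac1{\sigma(P)}\le\frac1{\sigma(P_0)}+\frac1{\sigma(P_1)}+\frac{\|P\|}{\sigma(P_0)\sigma(P_1)}. \tag{6}$$

**Lemma 3.2** (Exceptional rows)**.** *Whp there is a set $I_0$ of rows, depending only on $G$, with the following properties. Let $J_0$ be the set of columns it meets, and let $G'=G-I_0-J_0$.*

*(a) The graph $G'$ has no cycle of length at most $8\ell$, and each of its rows has at least two neighbours.*

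*(b) Each ball of $2\ell$ generations in $G$ contains at most $b_0=3dk_0^2$ columns of $J_0$.*

*(c) The submatrix $A_{I_0J_0}$ satisfies $\sigma(A_{I_0J_0})\ge1/\log n$.*

*Proof.* As long as a cycle of length at most $8\ell$ remains, choose one of its rows, called a *seed*, and delete it with its columns. Afterwards, as long as some row has at most one column left, delete it with that column. Let $I_0$ be the set of deleted rows. Then (a) holds. The chosen cycles are linearly independent, because each contains a seed that is absent from the later ones.

We claim that each component of the deleted subgraph has at most $3k_0$ rows. Otherwise, consider the first component to exceed this size. It has at most $3dk_0+1$ rows, so it lies in a ball of $5\ell$ generations together with the cycles of its seeds. Hence it has at most $k_0$ seeds, and its number of vertices minus its number of edges is at least $1-k_0$. A seed contributes at most $1$ to this difference, and any other row contributes at most $2-d\le-1$. The component therefore has fewer than $3k_0$ rows, a contradiction.

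Every component contains a seed. By Lemma 3.1, at most $k_0$ components meet a ball of $2\ell$ generations, which proves (b).

For (c), take a component and repeatedly remove a row that has a column met by no other remaining row of the component. By (6), each removal changes $1+1/\sigma$ by at most a constant factor. What remains, if anything, is a family of $s\le3k_0$ sets in which no pair is covered exactly once.

Since the sets are distinct, each of the $v$ indices in their union lies in at least three of them. So $v\le ps/3$. The expected number of such families is $O(n^{v-(p-2)s})$. Hence whp they occur only for $p=3$ and $v=s$, when they are disjoint unions of tetrahedra (the four triples of a 4-set). The expected number of tetrahedra is bounded, and the $4\times6$ matrix of a tetrahedron has rank 4 almost surely. Thus whp all these matrices have $\sigma\ge(\log n)^{-1/2}$, and (c) follows. □

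Let $A'$ be the submatrix of $A$ with graph $G'$. Since $\|A\|^2\le dK\log n$, inequality (6) reduces Theorem 1.1 to the bound $\sigma(A')\ge(\log n)^{-O(1)}$.

### 3.2 Solving the recursion on the graph

We write $\sim$ for adjacency in $G'$. Take $\Lambda_0$ and $M$ from Lemma 2.5 with $b=b_0+k_0$ and $C_1=2b_0+3$, and put $z_0=1/(\Lambda_0\log n)$.

**Proposition 3.3** (Bounded solution)**.** *Whp, for every $z\in[0,z_0]$ there are numbers $R_{ij},L_{ij}$ on the edges of $G'$, not depending on the signs of the entries, such that*

$$L_{ij}=1+\sum_{i'\sim j,\ i'\ne i}a_{i'j}^2R_{i'j},\qquad\frac1{R_{ij}}=-z+\sum_{j'\sim i,\ j'\ne j}\frac{a_{ij'}^2}{L_{ij'}}, \tag{7}$$

*and $1/(dK)\le R_{ij}\le\Lambda_0$. Moreover, on every path $j_0,i_0,\dots,j_\ell$ of $G'$, at least $\ell/3$ of the indices $s\in\{1,\dots,\ell-1\}$ satisfy $L_{i_{s-1}j_s}\le M$.*

*Proof.* For each column $j$ and each set $J$ of at most $b_0$ other columns, embed the search tree of $G-J$ from $j$ in a copy of $\mathcal T_\lambda$. There are at most $n^{2b_0+2}$ choices, so whp the conclusions of Lemma 2.5 hold in all these copies.

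By Lemma 3.2, the ball of $2\ell$ generations around $j$ in $G'$ is a tree, and it equals the ball in $G-J$ for one such $J$. By Lemma 3.1, at most $b_0+k_0$ edges join it to $J$. It is therefore a $b$-pruning.

For a vector $R\ge0$, define $L$ by the first equation of (7), and put

$$F(R)_{ij}=\Big(\sum_{j'\sim i,\ j'\ne j}a_{ij'}^2/L_{ij'}\Big)^{-1}.$$

The map $F$ is continuous and monotone, and $F(sR)\le sF(R)$ for $s\ge1$. Let $R^{(0)}=0$ and $R^{(k+1)}=\theta F(R^{(k)})$. For $k\le\ell$, these iterates agree with those of (2) in the first $\ell$ generations of each ball. Hence $R^{(\ell)}\le\Lambda_0$, and the loads computed from $R^{(\ell)}$ have the stated property along paths. It remains to find a solution of (7) below $R^{(\ell)}$.

Put $\nu=\sqrt\theta$ and take the componentwise minimum

$$\widehat R=\min_{1\le k\le\ell}\nu^{\ell-k}R^{(k)}.$$

For large $n$ the term $k=1$ exceeds $\Lambda_0$, since $R^{(1)}\ge1/(dK)$, and it can be omitted. Therefore

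$$F(\widehat R)\le\min_{1\le k<\ell}\nu^{\ell-k-2}R^{(k+1)}=\widehat R/\nu.$$

For large $n$ we also have $z\le(\nu-1)/\Lambda_0$. The monotone map $R\mapsto(1/F(R)-z)^{-1}$ then sends $[0,\widehat R]$ into itself. Its iterates from $0$ converge to a solution of (7) with $R\le\widehat R\le R^{(\ell)}$. The lower bound on $R$ follows from (7). □

## 4 Conditioning: using the random signs

We now fix a graph and magnitudes $|a_{ij}|$ for which the degree bound, Lemma 3.2(a) and Proposition 3.3 hold. The signs remain independent and uniform. We write $\Lambda$ for a bound of the form $(\log n)^{O(1)}$, which may change from line to line. All estimates are uniform in $z\in[0,z_0]$.

Let $H$ be the symmetric matrix on the vertices of $G'$ with entry $a_{uv}$ on each edge $uv$, and with diagonal entries $1$ at columns and $z$ at rows. On directed edges put $\Gamma_{ij}=1/L_{ij}$ and $\Gamma_{ji}=-R_{ij}$. Then (7) reads

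$$1/\Gamma_{uv}=H_{vv}-\sum_{w\sim v,\ w\ne u}a_{vw}^2\Gamma_{vw}. \tag{8}$$

Define two matrices indexed by directed edges. The matrix $D$ is diagonal, with entries $D_{uv}=a_{uv}\Gamma_{uv}$. The nonbacktracking matrix $S$ has entry $1$ at $(uv,vw)$ when $w\ne u$, and $0$ elsewhere. Set

$$T_k=S(DS)^k.$$

The entry $T_k(e,f)$ is the sum of $D_{e_1}\cdots D_{e_k}$ over nonbacktracking walks $e,e_1,\dots,e_k,f$. Let $s_k$ be the largest squared Euclidean norm of a row or column of $T_k$.

**Lemma 4.1** (Sums over walks)**.** *We have $s_k\le\Lambda$ for $k\le2\ell+1$, and $s_{2\ell+1}\le n^{-3\delta}$ for a constant $\delta>0$. These bounds remain valid if some entries of $D$ are replaced by zero.*

*Proof.* The case $k=0$ is the degree bound. On each edge put

$$g_{uv}=-a_{uv}^2\Gamma_{uv}\Gamma_{vu}>0,\qquad x_{uv}=\frac{g_{uv}}{1+g_{uv}}.$$

Both are symmetric in $u$ and $v$. By (8), for every $u\sim v$,

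$$\omega_v:=H_{vv}-\sum_{w\sim v}a_{vw}^2\Gamma_{vw}=\frac{1+g_{uv}}{\Gamma_{uv}}.$$

The quantities $g_{uv}$, $|D_{uv}|$ and $|\omega_v|^{\pm1}$ are all at most $\Lambda$. The last display gives $x_{vw}=-a_{vw}^2\Gamma_{vw}/\omega_v$ and $1-x_{uv}=1/(\omega_v\Gamma_{uv})$. It follows that

$$D_{uv}^2=g_{uv}\Big|\frac{\omega_u}{\omega_v}\Big|,\qquad\sum_{w\sim v,\ w\ne u}\frac{x_{vw}}{1-x_{uv}}=1-H_{vv}\Gamma_{uv}. \tag{9}$$

Since $G'$ has no short cycles, each entry of $T_k$ involves at most one walk. This gives the last assertion of the lemma. The ratios in (9) telescope along a walk, and a product of $g$'s is unchanged by reversal. Hence both row and column norms are covered by

$$s_k\le\Lambda\max_{e_1}\sum_{e_2,\dots,e_k}\ \prod_{t=1}^kg_{e_t}\le\Lambda\max_{e_1}\sum_{e_2,\dots,e_k}\ \prod_{t=2}^k\frac{x_{e_t}}{1-x_{e_{t-1}}}.$$

Normalize the factors in the last product to be transition probabilities. By (9), the sum is at most the largest product of the numbers $1-H_{vv}\Gamma_{uv}$ over the interior vertices of a walk. At a row this number is $1+zR\le1+1/\log n$, and at a column it is $1-1/L\le1$. So the product is $O(1)$. For $k=2\ell+1$, Proposition 3.3 shows that it is $O((1-1/M)^{\ell/3})$. □

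Norms of such matrices are usually estimated by the trace method, as in [MOP20]. We use decoupling and an iterated matrix inequality instead, a general approach developed for instance in [BLNH25]. Decoupling all $k$ signs would lose too much, so we isolate only the middle edge of each walk.

We need the following result [Tro12, Theorem 1.5]. For fixed $r\times r$ matrices $Q_e$ and independent uniform signs $\epsilon_e$,

$$\mathbb P\Big(\Big\|\sum\epsilon_eQ_e\Big\|\ge t\Big)\le2re^{-t^2/(2v)},\qquad v=\max\Big\{\Big\|\sum Q_eQ_e^\top\Big\|,\Big\|\sum Q_e^\top Q_e\Big\|\Big\}.$$

Integration gives $\mathbb E\|\sum\epsilon_eQ_e\|^2\le2v(1+\log2r)$.

**Lemma 4.2** (Operator norms)**.** *We have $\mathbb E\|T_k\|^2\le n^{o(1)}$ uniformly for $k\le4\ell+3$, and $\mathbb E\|T_{4\ell+3}\|^2\le n^{-2\delta}$ for large $n$.*

*Proof.* Let $\Phi(k)$ be the largest value of $\mathbb E\|T_k\|^2$ when $D$ is set to zero on an arbitrary fixed set of undirected edges. Then $\Phi(0)=\|S\|^2\le\Lambda$.

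For $k\ge1$, write $k=k_1+k_2+1$ with $|k_1-k_2|\le1$. Mark each undirected edge independently with probability $1/k$. Let $D^\bullet$ be the part of $D$ on marked edges, and let $T^\circ_k$ be defined from the unmarked part. The $k$ interior edges of a walk are distinct, so

$$\mathbb E_{\rm marks}\big[T^\circ_{k_1}D^\bullet T^\circ_{k_2}\big]=\frac1k\Big(1-\frac1k\Big)^{k-1}T_k.$$

The scalar factor is at least $1/(ek)$.

Condition on the marks and on the unmarked signs. The matrix in brackets is $\sum_eD^\bullet_eu_ev_e^\top$, where $u_e$ is a column of $T^\circ_{k_1}$ and $v_e^\top$ is a row of $T^\circ_{k_2}$. Split the sum according to whether $e$ points to a row or to a column. Each half has independent signs, and its parameter $v$ is at most

$$\|D\|^2\max\big\{s_{k_2}\|T^\circ_{k_1}\|^2,\ s_{k_1}\|T^\circ_{k_2}\|^2\big\}.$$

Jensen's inequality and the matrix inequality now give

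$$\Phi(k)\le\Lambda\big(s_{k_2}\Phi(k_1)+s_{k_1}\Phi(k_2)\big).$$

This recursion has depth $O(\log\ell)$. By Lemma 4.1, $\Phi(k)\le\exp(O((\log\log n)^2))$. For $k=4\ell+3$, its first step gains the further factor $n^{-3\delta}$. □

*Proof of Theorem 1.1.* The case $c>c_*$ is Proposition 2.2. For $c<c_*$, it remains to show that whp $A'A'^\top$ has no eigenvalue in $[0,z_0]$.

Take a grid of $O(n^\delta)$ points in this interval, with spacing at most $n^{-\delta}$. By Lemma 4.2 and Markov's inequality, whp at every grid point

$$\|T_k\|\le n^{3\delta/4}\quad(k\le4\ell+3),\qquad\|T_{4\ell+3}D\|\le1/2.$$

Since $(SD)^{k+1}=T_kD$, the Neumann series gives $\|(I+SD)^{-1}\|\le\Lambda n^{3\delta/4}$.

Suppose that $A'A'^\top y=z'y$ with $\|y\|=1$ and $z'\in[0,z_0]$. Let $z$ be a grid point within $n^{-\delta}$ of $z'$. Define $\varphi$ to be $y$ on rows and $-A'^\top y$ on columns. Then $H\varphi$ equals $(z-z')y$ on rows and vanishes on columns.

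Put $\chi_{uv}=\varphi_v/\Gamma_{uv}+a_{uv}\varphi_u$. From (8),

$$\big((I+SD)\chi\big)_{uv}=(H\varphi)_v,\qquad\omega_v\varphi_v=\chi_{uv}-D_{vu}\chi_{vu}.$$

The first identity gives $\|\chi\|\le\Lambda n^{-\delta/4}$. The second then gives $1=\|y\|\le\Lambda n^{-\delta/4}$, which is false for large $n$. □

## 5 Lower bound for sparse elimination

We return to the model of Section 1.2. For a set $J$ of columns, let $A_J$ be the corresponding submatrix, and put

$$\kappa(J)=\operatorname{rank}A_J+\operatorname{rank}A_{J^c}-\operatorname{rank}A.$$

This is the classical connectivity function of the column matroid. Write $x_J$ for the vector equal to $x$ on $J$ and zero elsewhere. Then $\kappa(J)$ is the codimension of $\{x\in\ker A:x_J\in\ker A\}$ in $\ker A$, so it depends only on $\ker A$. We show that it is large on all balanced partitions, whereas a cheap elimination would make it small on one.

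### 5.1 Balanced partitions

Given a set $W$ of columns, call $J$ *balanced* if both $J$ and $J^c$ contain at least a third of $W$. A row *crosses* $J$ if it meets both $J$ and $J^c$. The next proof adapts the two-round argument of [ŁM01] to random cliques.

**Lemma 5.1** (Crossing rows)**.** *If $c>c_0$, there is $\varepsilon>0$ such that whp some set $W$ of at least $\varepsilon N$ columns has the following property: every balanced $J$ is crossed by at least $\varepsilon N$ rows.*

*Proof.* We may draw the $p$-sets independently. Whp only $o(N)$ draws are repetitions, and replacing them by new sets loses $o(N)$ crossings.

Fix $c_1\in(c_0,c)$, and first expose $\lfloor c_1N\rfloor$ rows. Let $W$ be the set of columns whose component now has at least $k$ columns, where the constant $k$ is chosen below. Let $\beta>0$ be the survival probability of $\mathcal T_{dc_1}$. Each column lies in $W$ with probability at least $\beta-o(1)$.

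View $W$ as a graph on $\{1,\dots,n\}$. Changing one row changes at most $2dk$ of its edges. By the bounded differences inequality and a union bound over the $2^n$ vertex sets, whp $|W|\ge\beta n^2/3$, and at least $\beta|U|(n-|U|)-o(n^2)$ edges of $W$ leave each vertex set $U$.

Colour $W$ red and blue, with at least a third of the edges in each colour. Let $r_v$ and $b_v$ be the red and blue degrees of $v$, and put $s=\sum_v\min(r_v,b_v)$. Assign to each vertex a majority colour. Let $U$ be the smaller of the two vertex classes, say the blue one.

If $|U|\le\sqrt\beta\,n/3$, at least $\beta n^2/18$ blue edges have an endpoint outside $U$, and each is counted in $s$. Otherwise we use the edges leaving $U$, each of which is also counted in $s$. In both cases $s\ge\beta^{3/2}n^2/18$. Hence a new random $p$-set contains both a red and a blue pair with probability at least

$$n^{-3}\sum_vr_vb_v\ge s^2/n^4\ge\beta':=\beta^3/324.$$

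Let $m_2\sim(c-c_1)N$ be the number of remaining rows. For a fixed colouring, fewer than $\beta'm_2/2$ of them meet both colours with probability at most $e^{-\beta'm_2/8}$.

A colouring of $W$ is determined by the first-round rows that meet both colours, the colours of their columns, and one colour per component. The number of colourings with at most $\varepsilon N$ such rows is thus at most

$$2^{N/k}\sum_{t\le\varepsilon N}\binom mt2^{dt}.$$

Since $\beta'$ does not depend on $k$, a union bound finishes the proof for large $k$ and small $\varepsilon$. □

Many crossing rows need not make $\kappa(J)$ large, because their restrictions to one side may be dependent. Theorem 1.1 allows us to control this.

**Proposition 5.2** (Connectivity)**.** *If $c_0<c<c_*$, there is $\varepsilon'>0$ such that whp $\kappa(J)\ge\varepsilon'N$ for every $J$ that is balanced for the set $W$ of Lemma 5.1.*

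*Proof.* We start with a union bound. If a family contains a proportion at most $\eta$ of all $p$-sets, it contains $tN$ rows or more with probability at most $2^m\eta^{tN}$. For fixed $t>0$ and small $\eta$, this is $o(2^{-N})$. Applying it to the $p$-sets that meet a given set of columns, we find $\alpha>0$ such that whp every set of at most $\alpha N$ columns meets at most $\varepsilon N/2$ rows.

Let $e(U)$ be the number of rows supported inside a set $U$ of columns. By Theorem 1.1, whp $A$ has rank $m$, so $e(U)\le|U|$ for all $U$. We claim that for some $\alpha'\in(0,\alpha/2)$, whp

$$|U|\ge\alpha N\quad\Longrightarrow\quad e(U)\le|U|-\alpha'N. \tag{10}$$

A set $U$ that violates (10) supports at least $\alpha N/2$ rows. By the union bound, we may assume that it supports a fixed proportion $\eta>0$ of all $p$-sets. Choose one such $U$, and add random rows until the density reaches some $c'\in(c,c_*)$. Whp at least $\eta(c'-c)N/2$ new rows are supported in $U$. If $\alpha'<\eta(c'-c)/2$, the rows of the enlarged matrix are dependent. By Theorem 1.1 this has probability $o(1)$, which proves (10).

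Since $\mu$ has no atoms, almost surely the rank of each submatrix equals the size of a maximum matching in its graph. By König's theorem there is $J_1\subseteq J$ such that $\operatorname{rank}A_J$ equals $|J\setminus J_1|$ plus the number of rows meeting $J_1$. Choose $J_2\subseteq J^c$ in the same way. Let $U$ be the set of all other columns, and let $t$ be the number of rows that meet both $J_1$ and $J_2$. Then

$$\kappa(J)=|U|-e(U)+t.$$

If $|U|\ge\alpha N$, this is at least $\alpha'N$. Otherwise at most $\varepsilon N/2$ of the rows crossing $J$ meet $U$, and so $\kappa(J)\ge t\ge\varepsilon N/2$. □

### 5.2 Cost of the factorization

*Proof of Theorem 1.2.* For (i), use the embedding described at the start of Section 3, now with $dc<\lambda<1/(d-1)$. The tree $\mathcal T_\lambda$ is subcritical, and its size has a finite third moment. In any ordering, a component with $s$ rows costs $O(s^3)$ operations. The expected total is $O(N)=O(m)$.

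For (ii), assume the conclusion of Proposition 5.2. Fix a formulation $B$ and an ordering, and let $q$ be the size of the largest clique of the filled graph.

The filled graph is chordal, so its maximal cliques are the bags of a tree decomposition. For the augmented matrix, this is a tree decomposition of the bipartite graph of $B$. For $BB^\top$, the rows that meet a given column form a clique, and we attach one new bag consisting of these rows and that column. In both cases the bipartite graph of $B$ has a tree decomposition with bags of size at most $q+1$.

By the usual centroid argument, there is a bag $Q$ whose removal leaves components that each contain at most half of $W$. Treat each column in $Q$ as a further component. We can then group the components into two sides, each containing at least a third of $W$. Let $J$ be the set of columns of $A$ on the first side.

On $(x,w)\in\ker B$, impose two kinds of linear conditions. The variables in $Q$ must vanish, and the rows in $Q$ must annihilate the restriction of $(x,w)$ to the first side. These are at most $|Q|$ conditions.

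Apart from variables in $Q$, a row outside $Q$ involves only one side. Under our conditions, the restriction of $(x,w)$ therefore lies in $\ker B$, and so $x_J\in\ker A$. Since $\ker B$ projects onto $\ker A$,

$$\varepsilon'N\le\kappa(J)\le|Q|\le q+1.$$

Eliminating the vertices of a clique of size $q$ stores at least $q(q-1)/2$ entries and costs order $\sum_{s<q}s^2$ operations. This proves (ii). □

### 5.3 Conclusions and perspectives

For this model of the test problems of [MPRW09], the density $c_0$ is the exact limit of sparse elimination. From there up to $c_*$, no ordering or linear reformulation improves on dense elimination by more than a constant factor. The systems (1) nevertheless remain solvable in nearly linear time, so that the spectral decomposition dominates the cost of an iteration at every density below $c_*$.

The results are asymptotic. We have not estimated the exponent $C_0$, which may grow as $c$ approaches $c_*$, and we make no claim about the size at which conjugate gradients overtake a direct solver in practice. The lower bound does not cover methods that exploit numerical cancellation. It would also be useful to treat Gaussian entries, for which a local preconditioner would have to remove the small singular values.

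## References

[AL15] L. Aronshtam and N. Linial. When does the top homology of a random simplicial complex vanish? *Random Structures & Algorithms*, 46, 2015.

[BDH22] G. Brito, I. Dumitriu, and K.D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combinatorics, Probability and Computing*, 31, 2022.

[BLNH25] A.S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. In *Proceedings of STOC*, 2025.

[BLS11] C. Bordenave, M. Lelarge, and J. Salez. The rank of diluted random graphs. *Annals of Probability*, 39, 2011.

[CEG+23] A. Coja-Oghlan, A.A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. *Random Structures & Algorithms*, 62, 2023.

[CKP18] O. Cooley, M. Kang, and Y. Person. Largest components in random hypergraphs. *Combinatorics, Probability and Computing*, 27, 2018.

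[DZ24] I. Dumitriu and Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. *Bernoulli*, 30, 2024.

[Lel12] M. Lelarge. A new approach to the orientation of random hypergraphs. In *Proceedings of SODA*, 2012.

[LLO12] C. Lee, J. Lee, and S. Oum. Rank-width of random graphs. *Journal of Graph Theory*, 70, 2012.

[ŁM01] M.J. Łuczak and C. McDiarmid. Bisecting sparse random graphs. *Random Structures & Algorithms*, 18, 2001.

[LP16] N. Linial and Y. Peled. On the phase transition in random simplicial complexes. *Annals of Mathematics*, 184, 2016.

[LRT79] R.J. Lipton, D.J. Rose, and R.E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16, 1979.

[MOP20] S. Mohanty, R. O'Donnell, and P. Paredes. Explicit near-Ramanujan graphs of every degree. In *Proceedings of STOC*, 2020.

[MPRW09] J. Malick, J. Povh, F. Rendl, and A. Wiegele. Regularization methods for semidefinite programming. *SIAM Journal on Optimization*, 20, 2009. Numbering refers to the version of September 1, 2008.

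[OCPB16] B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd. Conic optimization via operator splitting and homogeneous self-dual embedding. *Journal of Optimization Theory and Applications*, 169, 2016.

[Tro12] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
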